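# CLARKE'S TANGENT CONES AND THE TANGENT PLANES OF TOPOLOGICAL MANIFOLDS

Claude

*Autonomous unpublished manuscript*

*Key words:* Tangent cones, tangential regularity, topological manifolds, open mappings, branched coverings, vector bundles.

## 1. INTRODUCTION

Two cones will be attached to each point $x$ of a closed set $C\subset\mathbf R^n$. The *contingent cone* $K_C(x)$ consists of the limits of quotients $(x_k-x)/t_k$, where $x_k\in C$ and $t_k\downarrow0$. *Clarke's tangent cone* $T_C(x)$ [1] is a convex subcone of it, given by

$$T_C(x)=\liminf_{C\ni x'\to x}K_C(x') \tag{1.1}$$

(see [2, Theorem 6.26]). Rockafellar [3] proved that $T_C(x)$ has interior points precisely when $C$ is, near $x$, the epigraph of a Lipschitzian function. A condition on the cones alone thus supplies the boundary of $C$ with Lipschitzian coordinates.

For sets of lower dimension the interior is empty, and that theorem gives no information. A natural substitute for its hypothesis is that

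$$T_C(x)=K_C(x),\text{ and this cone is an }m\text{-dimensional subspace, for every }x\in C. \tag{1.2}$$

Such a set will be called *tangentially smooth* of dimension $m$. By (1.1), the condition says exactly that $C$ has a tangent $m$-plane at each point and that this plane turns continuously. The planes then form a vector bundle over $C$.

It is known that (1.2) yields a $C^1$ submanifold when something is added to it. One may require the projections on the tangent planes to be locally injective, or require secants with two moving ends to approach the tangent plane. These results go back to Valiron and Severi; see Gluck [4] and Bigolin and Greco [5]. For topological hypersurfaces nothing need be added, by a theorem of Ghomi and Howard [6]. For definable sets see [7]. In higher codimension the complex curve $w^2=z^3$ satisfies (1.2) without being a $C^1$ submanifold, although it is still homeomorphic to one. The question remains what structure, if any, the tangent planes impose on a manifold.

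This article answers the question for compact manifolds without boundary. *Every* such topological manifold $M$ of dimension $m$ is homeomorphic to a tangentially smooth subset of $\mathbf R^{2m+1}$. Hence (1.2) does not guarantee any Lipschitzian atlas, or even a triangulation. For connected $M$, the possible bundles of tangent planes are also determined. A bundle of rank $m$ occurs if and only if it has the orientation character of $M$, apart from two exceptions over the 2-sphere and one over the projective plane (Theorem 1).

The proof turns suitable systems of finite-to-one open mappings into embeddings (Theorem 2). To construct such mappings without a triangulation, we cut $M$ into finitely many manifolds, all of which are balls except in dimension four (Theorems 3 and 4). A consequence is that every compact orientable topological $m$-manifold without boundary has a finite-to-one open mapping onto $S^m$ (Theorem 5). Alexander's construction [8] gives this for triangulated manifolds, and Piergallini and Zuddas [9] proved it for $m=4$. It appears to be new for nontriangulable manifolds of higher dimension. The results of [9] are an essential ingredient here.

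## 2. THE BUNDLES OF TANGENT PLANES

Throughout, $M$ is a compact topological manifold of dimension $m\geq1$ without boundary, and mappings are continuous. A mapping is *discrete* if its fibres are discrete. We use the theorem of Černavskii and Väisälä [10]: a discrete open mapping between oriented $m$-manifolds is a local homeomorphism on a dense open set, and its local degree is nonzero and of locally constant sign.

For a real vector bundle $E$ over $M$, the equation $w_1(E)=w_1(M)$ means that orientations of the fibres can be matched continuously with local orientations of $M$. If in addition $M$ is connected and $E$ has rank $m$, the Euler number $e(E)$ is an integer defined up to sign.

**THEOREM 1.** Let $M$ be connected, and let $E$ be a real vector bundle of rank $m$ over $M$. There is a topological embedding $h$ of $M$ in some $\mathbf R^n$, such that $C=h(M)$ is tangentially smooth and the planes $T_C(h(x))$ form a bundle isomorphic to $E$, if and only if

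$$w_1(E)=w_1(M)\quad\text{and, when }m=2,\quad |e(E)|\geq\chi(M). \tag{2.1}$$

In that case one can take $n=2m+1$.

The inequality excludes only the bundles over $S^2$ with $|e|\leq1$ and the bundle over the projective plane with $e=0$.

**COROLLARY 1.** Every $M$ is homeomorphic to a tangentially smooth set of dimension $m$ in $\mathbf R^{2m+1}$. In particular, $\mathbf R^9$ contains a compact tangentially smooth 4-manifold which is homeomorphic to no Lipschitzian manifold. For every $m\geq5$, some compact tangentially smooth $m$-manifold is homeomorphic to no polyhedron.

*Proof.* Components can be treated separately, and manifolds of dimension at most two are smoothable. For $m\geq3$, let $E$ be the sum of the orientation line bundle and a trivial bundle. Manifolds of the two kinds mentioned exist by Donaldson and Sullivan [11] and Manolescu [12].

**COROLLARY 2.** If $M$ is orientable and $m\geq3$, some tangentially smooth copy of $M$ carries $m$ continuous tangent vector fields which are independent at every point. This applies, for instance, to $S^4$. On a tangentially smooth copy of $S^2$, every continuous tangent vector field has a zero.

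*Proof.* Take $E$ trivial for the first assertion. For the last, (2.1) gives $e\neq0$.

*Proof of Theorem 1. Necessity.* Identify $M$ with $C$, and let $P_x$ be the orthogonal projection on $T_C(x)$. For $y$ in an open neighborhood $U$ of $x$ in $C$, it maps $T_C(y)$ isomorphically onto $T_C(x)$. Then $K_C(y)\cap\ker P_x=\{0\}$, so $P_x|U$ is discrete.

It is also open (cf. [6, Lemma 3.3]). Indeed, take a small compact neighborhood $A\subset U$ of $y$ meeting the fibre of $y$ nowhere else. If $b\in T_C(x)$ is close to $P_xy$, the minimum of $|P_xu-b|$ over $A$ is attained at a point $u$ interior to $A$ relative to $C$. There $P_xu-b$ is orthogonal to $P_xK_C(u)=T_C(x)$, so $P_xu=b$.

Match an orientation of $T_C(x)$ with the local orientation of $C$ for which $P_x$ has positive degree at $x$. For $y$ near $x$, the local degree of $P_x$ at $y$ is still positive. The linear mappings $(1-t)P_x+tP_xP_y$, $0\leq t\leq1$, agree on $T_C(y)$ and are injective there. Since

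$$\operatorname{dist}(u-y,T_C(y))=o(|u-y|)\qquad(C\ni u\to y),$$

none of them annihilates $u-y$ for $u\neq y$ near $y$ in $C$. Thus $P_x$ and $P_xP_y$ have the same local degree at $y$. The matching is therefore continuous, and $w_1(E)=w_1(M)$.

Now let $m=2$. By Stoïlow's theorem [13], $P_x$ is equivalent near $x$, under homeomorphisms, to $z\mapsto z^k$ for some $k\geq1$. Wherever $P_x|U$ is a local homeomorphism, $C$ is a graph with continuous nonvertical tangent planes, hence of class $C^1$. So $C$ is a $C^1$ surface outside finitely many points $x_i$, with exponents $k_i$.

Surround $x_i$ by a disc $D_i\subset C$ whose boundary covers a small round circle $k_i$ times under $P_{x_i}$. Choose a tangent field with finitely many zeros whose projection is a nonzero constant on each $D_i$. The sum of its indices is the Euler number $e$ for the above matching. Along $\partial D_i$ it makes $-k_i$ turns relative to the tangent of that curve. If $D_i$ is replaced by a smooth disc, the field therefore extends with index $1-k_i$. The Poincaré–Hopf theorem gives

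$$e=\chi(M)+\sum_i(k_i-1)\geq\chi(M). \tag{2.2}$$

Sufficiency will be proved in Section 6.

## 3. BRANCHED ATLASES

A *branched atlas* on $M$ is an open cover $\{U_\alpha\}$ together with discrete open mappings $p_\alpha:U_\alpha\to\mathbf R^m$, called charts. It is required that near each point $x\in U_\alpha\cap U_\beta$ one have

$$p_\beta=\gamma\circ p_\alpha$$

for some local $C^\infty$ diffeomorphism $\gamma$. The germ of $\gamma$ at $p_\alpha(x)$ is unique, because $p_\alpha$ is open. The derivatives $D\gamma(p_\alpha(x))$ thus form a continuous cocycle, which defines the *bundle of the atlas*. Branched coordinates arise in a different setting in the work of Heinonen and Sullivan [14].

**THEOREM 2.** If $M$ has a branched atlas with bundle $E$, then $M$ embeds in $\mathbf R^{2m+1}$ as a tangentially smooth set whose bundle of tangent planes is isomorphic to $E$.

*Proof.* Call a function $g$ *smooth* if it is locally of the form $\varphi\circ p_\alpha$ with $\varphi$ of class $C^\infty$. Its differential $dg$ is a well-defined continuous section of $E^*$. Finitely many smooth functions cannot separate the sheets at a branch point, so we shall have to pass to limits.

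Let $p$ be a chart at $x$. Take a small compact neighborhood $A$ of $x$ containing no other point of the same fibre, and an open ball $B$ about $p(x)$ missing $p(\partial A)$. Put $V=A\cap p^{-1}(B)$. Then $V$ is an open neighborhood of $x$, and $p:V\to B$ is proper and open, hence onto. We claim that every smooth $g$ satisfies

$$|g(y)-g(x)-dg(x)(p(y)-p(x))|\leq\Big(\sup_V|dg-dg(x)|\Big)|p(y)-p(x)| \tag{3.1}$$

for $y\in V$, where differentials are read in the chart $p$.

Let $\eta$ be the supremum, let $u=g-dg(x)p$, and define

$$\psi(b)=\max\{u(y)\mid y\in V,\ p(y)=b\}.$$

Properness and openness make $\psi$ continuous. Near a maximizing point for $b$ one has $u=\varphi\circ p$. By openness, $\psi\geq\varphi$ near $b$, with equality at $b$, and $|\nabla\varphi(b)|\leq\eta$. All lower Dini derivatives of $\psi$ in unit directions are therefore at least $-\eta$, so $\psi$ is Lipschitzian on $B$ with constant $\eta$. Since $\psi(p(x))=u(x)$, we obtain $u(y)-u(x)\leq\eta|p(y)-p(x)|$. The same argument for $-u$ proves (3.1).

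Put $n=2m+1$. Let $\mathcal B$ be the uniform closure of the space of pairs $(g,dg)$ with $g:M\to\mathbf R^n$ smooth. This is a Banach space, and (3.1) persists for the components of its elements. Fix a metric on $M$. Let $\mathcal B_j$ be the open subset of $\mathcal B$ on which every $dg(x)$ is injective and $g(x)\neq g(y)$ whenever $\operatorname{dist}(x,y)\geq1/j$.

Whitney's general position argument shows that $\mathcal B_j$ is dense. If $\varphi\in C^\infty$ has compact support in $B$, the function $\varphi\circ p$ on $V$ extends by zero to a smooth function on $M$. By compactness, finitely many such functions form a mapping $f:M\to\mathbf R^l$ which has injective differentials and separates points at distance at least $1/j$. For smooth $g$, the pairs

$$(g(x)-g(y),\,f(x)-f(y))\quad\text{and}\quad(dg(x)v,\,df(x)v)$$

lie in finitely many smooth images of open subsets of $\mathbf R^{2m}$. For a pair $(a,b)$ with $b\neq0$, the equation $a+\Lambda b=0$ imposes $n>2m$ independent conditions on a linear mapping $\Lambda:\mathbf R^l\to\mathbf R^n$. Almost every $\Lambda$ therefore satisfies none of these equations, and then $g+\Lambda f\in\mathcal B_j$.

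By Baire's theorem there is an element $(h,dh)$ of $\bigcap_j\mathcal B_j$. The mapping $h$ is an embedding. Since $V$ can be arbitrarily small, (3.1) gives

$$h(y)-h(x)=dh(x)(p(y)-p(x))+o(|p(y)-p(x)|).$$

For $C=h(M)$, injectivity of $dh(x)$ yields $K_C(h(x))\subset dh(x)E_x$, and openness of $p$ yields the reverse inclusion. These planes vary continuously, so by (1.1) they are also the Clarke tangent cones.

## 4. CUTTING A MANIFOLD INTO BALLS

In this section manifolds are topological and, unless otherwise stated, compact. They may have boundary and may be empty or disconnected.

A *dissection* of $M$ is a finite collection of nonempty manifolds in $M$, called *cells*, such that their interiors partition $M$ and the boundary of each cell is a union of cells. Interior and boundary are meant in the sense of manifolds. Similar collections occur in the theory of mock bundles [15]. Note that a cell contained in a union of cells is contained in one of them.

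**THEOREM 3.** The manifold $M$ has a dissection in which every cell of dimension other than four is a closed ball.

The exception cannot be removed, since a dissection into balls would yield a triangulation.

A *splitting* of a $d$-manifold $N$ is a pair of $d$-manifolds $(N',N'')$ with union $N$ such that

$$N'\cap N''=X,\qquad\partial N'=X\cup Y',\qquad\partial N''=X\cup Y''. \tag{4.1}$$

Here $X,Y',Y''$ are $(d-1)$-manifolds with a common boundary, which is also the intersection of any two of them. Call $X$ the *wall*, $Y',Y''$ the *outer faces*, and the five manifolds $N',N'',X,Y',Y''$ the *parts* of the splitting.

We use the existence, relative extension and uniqueness of collars [16, Essay I, Appendix A]. They show that whenever (4.1) holds, $N'\cup N''$ is automatically a manifold with boundary $Y'\cup Y''$. The wall has a bicollar meeting $\partial N$ in a bicollar of $\partial X$. Also, $\partial N$ has a collar in which the splitting is a product.

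Two deeper facts are needed.

**(H)** Every manifold $W$ of dimension other than four has a handle decomposition. In particular there are manifolds $\varnothing=W^0\subset\dots\subset W^r=W$ such that each $W^j$, $j\geq1$, has a splitting into $W^{j-1}$ and a ball [16, Essay III; 17, Section 9.1].

**(T)** Let $X,H$ be locally flat hypersurfaces, closed as subsets, in a manifold without boundary; none of the three need be compact. Fix a bicollar of $X$. Call $H$ transverse if $H\cap X$ is a locally flat hypersurface of $X$ and, near $X$, the set $H$ is the union of the collar lines through $H\cap X$. If $H$ is transverse near a closed set, an ambient isotopy fixed near that set makes it transverse everywhere. This is Quinn's transversality theorem, valid in all dimensions [18; 17, Section 9.5].

Given closed sets $W_+,W_-$ and a subset $A$ of their union, write

$$A_\pm=A\cap W_\pm,\qquad A_0=A_+\cap A_-.$$

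The pair *splits* a manifold $A$ if $(A_+,A_-)$ is a splitting of $A$. In that case

$$\partial(A_0)=(\partial A)_0,\qquad\partial(A_\pm)=A_0\cup(\partial A)_\pm. \tag{4.2}$$

**LEMMA 1.** Let $N$ be split as in (4.1), and let $(N_+,N_-)$ be a second splitting of $N$ which splits $Y'$ and $Y''$. An isotopy of $N$ fixed on $\partial N$ moves the second splitting to one which splits $N'$, $N''$ and $X$.

*Proof.* Choose collars of $\partial X$ in $Y'$ and $Y''$ in which the second splitting is a product. Together they form a bicollar of $\partial X$ in $\partial N$. Choose a collar of $\partial N$ in which the first splitting is a product. By uniqueness of collars, an isotopy fixed on $\partial N$ makes the second splitting a product in this collar too, near $\partial N$.

The bicollar of $\partial X$, multiplied by the collar parameter, gives a bicollar of $X$ near $\partial N$. Extend it over $X$. Now $N_0$ is transverse near $\partial N$, and (T) makes it transverse everywhere. The conclusion holds in the resulting local product coordinates.

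To apply this repeatedly, we keep a record of how the cells fit together. Relative to a dissection, define the *sliced* manifolds in $M$ recursively. The empty manifold is sliced. A manifold $N$ is sliced if $\partial N$ is sliced and either

(i) $N$ is a cell, or

(ii) $N$ has a splitting all five of whose parts are sliced.

Every sliced manifold is a union of cells. The inductions below are on the length of the derivation showing that a manifold is sliced.

Suppose a splitting $(W_+,W_-)$ of a cell $W$ splits every cell $e\subset W$. Replacing each such $e$ by the nonempty members of $\{e_+,e_-,e_0\}$ gives a new dissection, by (4.2). Call this operation a *cut*.

**LEMMA 2.** (a) A pair which splits every cell contained in a sliced manifold $N$ splits $N$.

(b) If all cells are sliced before a cut, all cells are sliced after it.

*Proof.* We prove (a) by induction. At the same time we show that, when the pair defines a cut of $W\supset N$, the manifolds $N_0,N_+,N_-$ are sliced in the new dissection.

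Both assertions hold for $\partial N$ by induction. If $N$ is a cell, (a) is a hypothesis, and $N_0,N_\pm$ are new cells or are empty. The boundary $(\partial N)_0$ of $N_0$ is sliced, so $N_0$ is sliced. The boundary of $N_\pm$ has the splitting

$$(N_0,(\partial N)_\pm), \tag{4.3}$$

with wall $(\partial N)_0$ and empty outer faces. It is therefore sliced, and so is $N_\pm$.

Otherwise $N$ has a splitting (4.1) with sliced parts. Both assertions hold for these parts and for $\partial X$. Put

$$R'=N'_0\cup Y'_+,\qquad R''=N''_0\cup Y''_+.$$

Formula (4.2) verifies (4.1) for the following splittings, taken in order.

| Manifold | Splitting | Wall | Outer faces |
|---|---|---|---|
| $N_0$ | $N'_0,\ N''_0$ | $X_0$ | $Y'_0,\ Y''_0$ |
| $R'$ | $N'_0,\ Y'_+$ | $Y'_0$ | $X_0,\ (\partial X)_+$ |
| $R''$ | $N''_0,\ Y''_+$ | $Y''_0$ | $X_0,\ (\partial X)_+$ |
| $N_+$ | $N'_+,\ N''_+$ | $X_+$ | $R',\ R''$ |

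The four sets on the left are thus manifolds. Their boundaries are, respectively, $(\partial N)_0$, $\partial(X_+)$, $\partial(X_+)$ and $N_0\cup(\partial N)_+$. The same holds with $-$ in place of $+$, which proves (a).

In the case of a cut, every part in the table is sliced by induction or by an earlier line. The boundaries are sliced as well, the last by (4.3). This completes the induction.

For (b), we have just shown that the new cells are sliced. A second induction shows that every previously sliced manifold remains sliced. Only the case of an old cell $e\subset W$ needs comment, and for it the splitting $(e_+,e_-)$ has the sliced parts $e_\pm,e_0,(\partial e)_\pm$.

**LEMMA 3.** Let $N$ be sliced, and let a splitting of $N$ split every cell in $\partial N$. An isotopy of $N$ fixed on $\partial N$ moves it to one which splits every cell in $N$.

*Proof.* There is nothing to do if $N$ is empty or a cell. Otherwise take a splitting (4.1) with sliced parts. By Lemma 2(a), the given splitting splits $Y'$ and $Y''$. By Lemma 1 we may suppose that it splits $N',N'',X$.

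The induction hypothesis gives an isotopy $g_s$ of $X$, fixed on $\partial X$, after which every cell in $X$ is split. Extend it over a bicollar $X\times[-1,1]$ by

$$(y,t)\mapsto(g_{s(1-|t|)}(y),t),$$

and by the identity elsewhere. This extension fixes $\partial N$ and preserves $N'$ and $N''$. All cells in $\partial N'$ and $\partial N''$ are now split. Apply the induction hypothesis to $N'$ and $N''$ separately. The two isotopies fix $X$ and so fit together.

*Proof of Theorem 3.* Begin with $M$ as the only cell. It is sliced, since its boundary is empty.

Suppose all cells are sliced, and let $W$ be a cell of dimension $d\neq4$ having a decomposition with $r\geq2$ handles. Split it into its last handle and the union of the others. Apply Lemma 3 to the induced splitting of $\partial W$, and extend the isotopy over $W$ by a collar. The resulting splitting defines a cut, after which all cells are again sliced.

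This cut replaces $W$ by a ball, a $d$-manifold with $r-1$ handles, and a wall of dimension $d-1$. Every other cell that it changes has dimension less than $d$. Finitely many cuts therefore turn all $d$-cells into balls without changing the cells of higher dimension. Carry this out for $d=m,m-1,\dots,0$, omitting $d=4$.

## 5. OPEN MAPPINGS ONTO THE SPHERE

The next theorem will take the place of a triangulation. The relative interior of a simplex $\sigma$ is denoted by $\sigma^\circ$.

**THEOREM 4.** For every $\varepsilon>0$ there is a mapping $\pi$ of $M$ onto a finite simplicial complex $L$ of dimension $m$ with the following properties. Its fibres are finite and have diameter less than $\varepsilon$. For every $m$-simplex $\sigma$, the restriction $\pi:\pi^{-1}(\sigma^\circ)\to\sigma^\circ$ is open.

The four-dimensional cells will be handled by two known results. Here PL means piecewise linear.

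**(Q)** A compact connected topological 4-manifold with one interior point removed has a PL structure extending any given PL structure on its boundary (Quinn; see [17, Section 8.2]).

**(PZ)** A connected oriented open PL 4-manifold with two ends has a PL branched covering of degree four onto the complement of two points in $S^4$. In particular this mapping is proper, open and finite-to-one. This is a case of the theorem on open manifolds in [9].

*Proof of Theorem 4.* For $m\leq3$ use a triangulation. Otherwise take the dissection of Theorem 3, and identify each ball in it with the cone on its boundary. The cells of dimension at most three form a regular cell complex. Triangulate it with those cells as subcomplexes.

Fix $\delta>0$. Remove an interior point $w$ from each component of each 4-cell, and apply (Q). Choose a neighborhood $O_w$ of $w$ in the interior of that cell, homeomorphic to $\mathbf R^4$ and of diameter less than $\delta$. Apply (PZ) to $O_w\setminus\{w\}$ with its induced PL structure. Being proper and onto, the covering sends the two ends to different ends. It therefore extends to a proper finite-to-one surjection

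$$q_w:O_w\to\mathbf R^4,\qquad q_w^{-1}(0)=\{w\},$$

which is PL and open away from $w$.

Let $\Delta$ be a 4-simplex with $0$ in its interior. Remove the sets $q_w^{-1}(\Delta^\circ)$ from the union of the cells of dimension at most four. What remains is a compact polyhedron $Q$, containing the disjoint subpolyhedra $J_w=q_w^{-1}(\partial\Delta)$. Triangulate $Q$ so that the traces of the cells are subcomplexes and each $q_w:J_w\to\partial\Delta$ is simplicial for some triangulation of its target. These mappings collapse no simplex, so they remain simplicial under barycentric subdivision. We may thus assume that the mesh is less than $\delta$ and that $\bigcup J_w$ is a full subcomplex.

Identify vertices of $J_w$ which have the same image under $q_w$. This maps $Q$ simplicially onto a complex, again without collapsing any simplex. The image of $J_w$ is a copy of $\partial\Delta$. Attach to it a copy of $\Delta$, triangulated as a cone from $0$, and extend the mapping by $q_w$.

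We have now defined $\pi$ on the cells of dimension at most four. Each fibre is finite and lies in some $O_w$ or in the star of a vertex, so its diameter is at most $2\delta$. The image of each cell is a subcomplex. Moreover, for $d=4$,

$$\pi:e\cap\pi^{-1}(\sigma^\circ)\to\sigma^\circ\text{ is open for every }d\text{-cell }e\text{ and }d\text{-simplex }\sigma. \tag{5.1}$$

Proceed by induction on $d\geq5$. For each $d$-cell $e$, attach to the target a cone on $\pi(\partial e)$ with a new vertex, and extend $\pi$ conically over $e$. The fibres remain finite. Since $\partial e$ is a finite union of $(d-1)$-cells, $\pi|\partial e$ is open over the interior of every $(d-1)$-simplex. Over the interior of a new $d$-simplex, $\pi$ is the product of such a mapping with the identity of an interval. This proves (5.1) for $d$.

Finally, $M$ is the union of its $m$-cells, so (5.1) gives the required openness. The finitely many cone structures were fixed before $\delta$. By uniform continuity, all fibres have diameter less than $\varepsilon$ when $\delta$ is small. The proof is complete.

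The conclusions of Theorem 4 survive subdivision of $L$. From now on, $Z$ denotes the inverse image of the $(m-1)$-skeleton. It is closed and nowhere dense, because a finite-to-one mapping of a compact metric space cannot lower dimension.

The following criterion is of a kind due to Titus and Young [19].

**LEMMA 4.** Let $f$ be a finite-to-one mapping between oriented $m$-manifolds without boundary, not necessarily compact. Suppose its local degree is positive outside a closed set $A$, and that $A$ and $f(A)$ are nowhere dense. Then $f$ is open.

*Proof.* Work in coordinates. Take a small relatively compact open neighborhood $V$ of $x$ with $f(x)\notin f(\partial V)$, and an open ball $B$ about $f(x)$ missing $f(\partial V)$. The mapping is open off $A$, so the image of $(V\cap f^{-1}(B))\setminus A$ contains a point $b\notin f(A)$. The degree of $f|V$ at $b$ is a nonempty sum of positive integers. The degree is constant on $B$, so $B\subset f(V)$.

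**THEOREM 5.** If $M$ is orientable, there is a finite-to-one open mapping of $M$ onto $S^m$.

*Proof.* Orient $M$ and take $\pi:M\to L$ from Theorem 4. Let $s:L\to\mathbf R^m\subset S^m$ be affine and injective on each simplex. For each $m$-simplex $\sigma$, choose a homeomorphism $\rho_\sigma$ of $s(\sigma)$ onto the closure of its complement in $S^m$, fixing the boundary. It reverses orientation.

The local degree of $s\pi$ has constant sign on each component of $\pi^{-1}(\sigma^\circ)$. Following Alexander, define on $\pi^{-1}(\sigma)$

$$f_\sigma=\begin{cases}\rho_\sigma s\pi&\text{on the components where that sign is negative},\\ s\pi&\text{elsewhere}.\end{cases} \tag{5.2}$$

These mappings are continuous and equal $s\pi$ on $Z$. Together they form a finite-to-one mapping $M\to S^m$ of positive local degree off $Z$. It is open by Lemma 4, and onto by compactness.

*Remark.* No bound on the degree is asserted, nor any tameness of the branch set.

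## 6. PRESCRIBING THE TANGENT PLANES

To obtain a given bundle, we replace the single mapping $s$ in (5.2) by the local submersions defining a foliation. Two results are used for this.

**(F)** On a smooth open manifold having the homotopy type of a complex of dimension at most $m$, every plane field of codimension $m$ is homotopic to the tangent field of a smooth foliation (Haefliger [20]).

**(J)** Given a continuous plane field of codimension $m$ near a finite rectilinear complex in Euclidean space, one can subdivide the complex and move its vertices slightly so that all its $m$-simplices are transverse to the field (Thurston's jiggling lemma [21]).

*Proof of Theorem 1. Sufficiency.* By Theorem 2 it suffices to find a branched atlas with bundle $E$. For $m=1$ the usual atlas of the circle will do.

For $m=2$, start with a smooth atlas, and at $j\geq0$ points replace a centred complex coordinate $z$ by $z^2$. The calculation leading to (2.2) shows that the resulting bundle has Euler number $\chi(M)+j$. Plane bundles with the orientation character of $M$ are classified by $|e|$, so the choice $j=|e(E)|-\chi(M)$ gives $E$.

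Assume henceforth that $m\geq3$, and fix a matching of the orientations of $E$ and $M$.

*Step 1. A foliation with normal bundle $E$.* Represent $E$ by a continuous field $\Pi$ of orthogonal projections in some $\mathbf R^l$. Apply Theorem 4 with $\varepsilon$ so small that $\Pi$ varies by less than $1/10$ on each fibre of $\pi$. A partition of unity gives a field $\Pi'$ of symmetric matrices on $L$ with $\|\Pi'\circ\pi-\Pi\|<1/5$. Its spectral subspaces for eigenvalues greater than $1/2$ form a bundle $E_L$ with $\pi^*E_L\cong E$.

Increasing $l$, realize $L$ in $\mathbf R^l$, and take an open neighborhood $\Omega$ which deformation retracts to it. Extend $E_L$ over $\Omega$ and apply (F) to its orthogonal complement. We obtain a foliation of codimension $m$ whose normal bundle $\nu$ satisfies $\pi^*\nu\cong E$.

By (J) we may assume that the $m$-simplices of $L$ are transverse to the foliation. After further subdivision, the foliation is defined near each such simplex $\sigma$ by a submersion $s_\sigma$ into $\mathbf R^m$, which is a diffeomorphism on a neighborhood of $\sigma$ in its affine hull. Identify $E$ with $\pi^*\nu$.

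*Step 2. An atlas.* The boundary of the ball $s_\sigma(\sigma)\subset S^m$ is bicollared. By the generalized Schoenflies theorem [22], the closure of its complement is also a ball. Thus a homeomorphism $\rho_\sigma$ can be chosen as in the proof of Theorem 5.

The differential $ds_\sigma$ trivializes $E$ over $\pi^{-1}(\sigma)$, and hence orients $M$ there. Using this orientation, define $f_\sigma:\pi^{-1}(\sigma)\to S^m$ by (5.2), with $s_\sigma$ in place of $s$. At points outside $Z$, take as charts the compositions of $f_\sigma$ with smooth charts of $S^m$.

For $x\in Z$, choose a submersion $s$ defining the foliation near $\pi(x)$. For each $m$-simplex $\sigma\ni\pi(x)$ there is a local diffeomorphism $\gamma_\sigma$ such that $s=\gamma_\sigma s_\sigma$ near $\pi(x)$ in $\Omega$. On a small neighborhood of $x$, put

$$p=\gamma_\sigma f_\sigma\quad\text{on }\pi^{-1}(\sigma). \tag{6.1}$$

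All these formulas reduce to $s\pi$ on $Z$, so $p$ is well defined, continuous and finite-to-one. For the orientation of $M$ determined by $ds$, its local degree is positive off $Z$. The set $p(Z)$ lies in finitely many smooth images of $(m-1)$-simplices. Lemma 4 shows that $p$ is open.

Outside $Z$, any two charts are locally compositions of the same $f_\sigma$ with diffeomorphisms, so they are compatible. At a point of $Z$, replacing $s$ by $\gamma s$ replaces every $\gamma_\sigma$ by $\gamma\gamma_\sigma$, and hence $p$ by $\gamma p$. We therefore have a branched atlas. Let $E'$ be its bundle.

*Step 3. Comparison of $E'$ with $E$.* Over $Z$, the two bundles have the same transition matrices and can be identified. Over $\pi^{-1}(\sigma)$, the charts identify $E'$ with $f_\sigma^*TS^m$, while $ds_\sigma$ trivializes $E$.

The trivial bundle $TS^m\oplus\mathbf R$ has a trivialization agreeing with the standard one over a round ball in $\mathbf R^m$ containing $s_\sigma(\sigma)$. Indeed, any change of trivialization on that ball extends over the sphere by a retraction. Pulling back by $f_\sigma$ gives isomorphisms which agree over $Z$, and hence

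$$E'\oplus\mathbf R\cong E\oplus\mathbf R. \tag{6.2}$$

Let $u$ be the section $(0,1)$ of $E\oplus\mathbf R$, and let $u'$ be the image under (6.2) of the corresponding section of $E'\oplus\mathbf R$. The quotients by the lines they span are $E$ and $E'$. These nonvanishing sections of a bundle of rank $m+1$ are homotopic if and only if their difference class vanishes. That class lies in

$$H^m(M;\mathbf Z^{w_1(E)})\cong\mathbf Z, \tag{6.3}$$

where the coefficients are twisted by the orientations of $E$. The isomorphism is Poincaré duality, and uses $w_1(E)=w_1(M)$. It remains to change this integer by an arbitrary amount.

*Step 4. Additional branching.* Some chart is a homeomorphism on a small open set. Identify this set with $\mathbf R^{m-1}\times\mathbf R$, compatibly with the atlas, and use coordinates $(y,t)$. Let $e_t$ be the last coordinate vector, and let $e_0$ span the extra summand in $E'\oplus\mathbf R$.

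Take a compact smooth domain $G=\{\varphi\leq0\}\subset\mathbf R^{m-1}$, possibly disconnected. Choose the smooth function $\varphi$ to equal the signed distance near $\partial G$ and to have only nondegenerate critical points in $G$. Put

$$z=\varphi(y)+it,\qquad\Sigma=\partial G\times\{0\}.$$

Remove $\Sigma$ from the domains of the old charts. Near $\Sigma$ introduce the charts $(r(y),z^2)$, where $r(y)$ is the nearest point of $\partial G$, read in local coordinates. They are discrete and open, and are local diffeomorphisms off $\Sigma$. This gives a branched atlas whose bundle $E''$ equals $E'$ off $\Sigma$.

Choose a smooth function $c(y)\geq0$ which vanishes near $\partial G$ and is positive at the critical points of $\varphi$ in $G$. Near $G$ define

$$a=\frac{\nabla\varphi+ce_0}{|\nabla\varphi+ce_0|}.$$

Let $\beta(y,t)\in[0,1]$ be smooth, equal to one near $G\times\{0\}$, and compactly supported where $a$ is defined. With $\arg z\in(-\pi,\pi]$, the angle $\theta=\beta\arg z$ is continuous modulo $2\pi$ off $\Sigma$. Let $\Psi$ be the rotation of $\mathbf R^{m+1}$ through $\theta$ in the oriented plane $(a,e_t)$, extended by the identity where $\beta=0$. Let $D$ multiply the plane $(\nabla\varphi,e_t)$ by a positive factor and fix its orthogonal complement. Choose that factor to be $|z|$ near $\Sigma$ and one outside a small neighborhood of $\Sigma$.

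Near $\Sigma$ the two planes coincide, and $dz$ identifies them with $\mathbf C$. There $\Psi D$ acts as multiplication by $z$, while the new charts have differential $(dr,2z\,dz)$. Consequently $\Psi D$ extends across $\Sigma$ to an isomorphism

$$E''\oplus\mathbf R\to E'\oplus\mathbf R,$$

equal to the identity outside a compact part of our coordinate set. Writing $a_0=\langle a,e_0\rangle$, we find that it sends $e_0$ to

$$\Psi e_0=e_0+a_0\big((\cos\theta-1)a+(\sin\theta)e_t\big). \tag{6.4}$$

The integer in (6.3) therefore changes, up to a fixed sign, by the degree of this mapping into $S^m$.

The value $-e_0$ is taken exactly where $a=e_0$ and $\theta=\pi$. These are the points $(y,0)$ with $y\in G$ and $\nabla\varphi(y)=0$. Near such a point, the components of (6.4) orthogonal to $e_0$ agree to first order with

$$\big(-2\nabla\varphi/c,\ t/|\varphi|\big).$$

The local degree is thus the sign of the Hessian determinant of $\varphi$, multiplied by a sign depending only on $m$. By Morse's formula, the total degree is that sign times $\chi(G)$.

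Since $m-1\geq2$, every integer occurs as $\chi(G)$: use disjoint balls for positive values and a ball with 1-handles for the others. Choose $G$ to cancel the difference class in (6.3). Then $E''\cong E$, and Theorem 2 completes the proof.
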